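# The limits of existence verification for generalized variational inequalities in Euclidean space

Claude

*Autonomous unpublished manuscript*

**Abstract**

For continuous pseudomonotone mappings, certain extragradient methods generate a sequence that is bounded exactly when the variational inequality is solvable, and then converges to a solution. We ask for which mappings any method based on evaluations can do this. We first give an exhaustive method with both properties for upper semicontinuous pseudomonotone mappings with compact convex values and, without monotonicity, for single-valued locally Hölder mappings. We then show that continuity alone is insufficient, even for randomized methods with unlimited memory. On an unbounded feasible set, no method verifies existence by boundedness for all continuous quasimonotone mappings. A method that converges on all solvable continuous single-valued problems exists if and only if the feasible set is a point or a bounded segment. For deterministic methods, unconstrained problems and a broad family of translation-invariant function spaces, either property is attainable if and only if the unit ball of the space is equicontinuous.

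**MSC:** 90C33; 65K15; 47J20

**Keywords:** generalized variational inequalities; existence verification; global convergence; quasimonotone mapping; impossibility theorem

## 1 Introduction

Let $X\subseteq R^n$ be nonempty, closed and convex, and let $F$ assign a nonempty set $F(x)\subseteq R^n$ to each $x\in X$. The generalized variational inequality (GVI) asks for $x^*\in X$ and $\xi^*\in F(x^*)$ with

$$\langle \xi^*,x-x^*\rangle\ge 0,\quad \forall x\in X. \tag{1.1}$$

We write $X^*$ for the set of such $x^*$. For single-valued $F$, this is the classical variational inequality (VI) [1].

Solvability can sometimes be read off from an algorithm. Following Sun [2], Wang, Xiu and Zhang [3] showed this for the VI. Chen [4] extended their result to the GVI with a continuous pseudomonotone mapping having compact convex values. The iterates $x^k$ of the extragradient methods in [3, 4] have two properties:

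- **(V)** $\{x^k\}$ is bounded if and only if $X^*\ne\emptyset$;
- **(C)** if $X^*\neq\emptyset$, then $\{x^k\}$ converges to a point of $X^*$.

Later methods dispense with monotonicity, but their guarantees of finding a solution assume that a Minty solution exists [5–7]. Simplicial methods need only continuity on a compact set, but in general they guarantee only that cluster points are solutions [8]. It is therefore natural to ask whether these restrictions come from the known algorithms or from the problem. *For which mappings does any method have property (V) or (C)?*

We study this question for all methods that learn about $F$ by evaluating it, and obtain the following results.

1. One method has (V) and (C) for upper semicontinuous mappings with compact convex values that are pseudomonotone or satisfy a one-sided local Hölder condition. It uses one element of $F(y)$ at each trial point $y$ and no termination test (Theorem 3.1).
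2. No method has (V) for all continuous quasimonotone mappings on an unbounded set, or for all continuous $P_0$ mappings on $R^n_+$ with $n\ge2$ (Theorem 3.2).
3. Property (C) is attainable for all continuous single-valued mappings exactly when $X$ is a point or a bounded segment (Theorem 3.3). The proof also shows that no method converges to a fixed point for every continuous self-mapping of a square.
4. If $\dim X\ge2$, no method that receives an arbitrary element of $F(y)$ has (C) for all convex hulls of two smooth strongly monotone mappings (Theorem 3.4).
5. For continuous monotone mappings on $R^n_+$ with $n\ge2$, no method gives a verdict on solvability that is always eventually correct (Theorem 3.5).
6. For $X=R^n$ and the function spaces of Definition 2.3, a deterministic method with (V) or (C) exists exactly when the unit ball is equicontinuous (Theorem 3.6).

The negative statements in items 2–5 include randomized methods.

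The lower bounds in [9, 10] for finitely many evaluations do not exclude convergence in the limit, and the impossibility theorem in [11] concerns continuous game dynamics. Closer to our work, Stephens and Baritompa [12] showed that global optimization from local information requires dense sampling. The topological principle behind our negative results comes from the theory of verification in the limit [13]. Computable analysis [14] uses a different model, in which the description of a continuous mapping also supplies a modulus of continuity.

Our algorithm borrows the exclusion of neighborhoods from Piyavskii [15], space-filling curves from global optimization [16], and the choice of a leftmost candidate from computability theory. Its one-sided condition is a Hölder form of submonotonicity [17].

Section 2 fixes the terminology and the notion of a method. Section 3 presents the algorithm and then the impossibility theorems. Section 4 discusses their scope.

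## 2 Preliminaries

We denote by $B(x,r)$ the closed ball with center $x$ and radius $r$, and by $e_1,\dots,e_n$ the coordinate vectors. A box is a product of closed intervals.

**Definition 2.1** The mapping $F$ is called

(i) monotone if $\langle u-v,x-y\rangle\ge0$;

(ii) pseudomonotone if $\langle u,y-x\rangle\ge0$ implies $\langle v,y-x\rangle\ge0$;

(iii) quasimonotone if $\langle u,y-x\rangle>0$ implies $\langle v,y-x\rangle\ge0$;

in each case for all $x,y\in X$, $u\in F(x)$ and $v\in F(y)$. A single-valued $F$ is a $P_0$ mapping if, whenever $x\ne y$, some index $i$ satisfies $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

**Remark 2.1** A constant vector multiplied by a nonnegative function is quasimonotone. It is pseudomonotone if the function is positive. For $n\ge2$, the mapping

$$F(x)=(g(x_1,x_n),x_2,\dots,x_{n-1},h(x_n))$$

is $P_0$ if $h$ is increasing and $g$ is nondecreasing in $x_1$. Indeed, take an index $i\ge2$ with $x_i\ne y_i$ if there is one, and take $i=1$ otherwise.

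The following assumption holds for all mappings in this paper.

**Assumption 2.1** The mapping $F$ is upper semicontinuous on $X$, and its values are nonempty, compact and convex.

**Lemma 2.1** *Let $x\in X$.*

(i) *If $x\notin X^*$, there is $z\in X$ with $\langle\xi,x-z\rangle>0$ for all $\xi\in F(x)$.*

(ii) *If $x-F(x)\subseteq X$, then $x\in X^*$ if and only if $0\in F(x)$.*

*Proof* In (i), the compact convex set $-F(x)$ is disjoint from the normal cone of $X$ at $x$. Strict separation gives a vector $d$ in the closure of the cone generated by $X-x$ such that $\langle\xi,d\rangle<0$ on $F(x)$. By compactness, the same holds for a nearby vector $\lambda(z-x)$ with $z\in X$ and $\lambda>0$.

For (ii), if $x$ and $\xi$ solve (1.1), testing at $x-\xi$ gives $\xi=0$. The converse is immediate. □

Next we specify the methods under consideration.

**Definition 2.2** A *deterministic method* on $X$ chooses, at each step $k\ge1$, a trial point $y^k\in X$ and an iterate $x^k\in R^n$. Both are arbitrary functions of the answers received at $y^1,\dots,y^{k-1}$.

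With *full access*, the answer at $y$ is the set $F(y)$. With *element access*, it is $\xi(y)$, where $\xi$ is an arbitrary selection of $F$ that forms part of the problem. The two notions coincide for single-valued mappings.

A *randomized method* also depends on a random seed, in such a way that $x^k$ and $y^k$ are random vectors for each problem. It has (V) or (C) on a class if the property holds almost surely for every problem in the class.

There is no restriction on memory or computation. Repeating an iterate changes neither boundedness nor convergence, so the definition includes line searches, batches of evaluations and finite termination.

**Definition 2.3** A Banach space $E$ of bounded continuous real functions on $R^n$ is *admissible* if

(i) $1\in E$ and $\sup|f|\le\|f\|_E$ for all $f\in E$;

(ii) translations are isometries of $E$;

(iii) $\chi f\in E$ whenever $f\in E$ and $\chi\in C_c^\infty(R^n)$.

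## 3 Main results

We begin with the positive result. Under pseudomonotonicity, an element $\xi\in F(y)$ confines the solutions to the halfspace $\langle\xi,x-y\rangle\le0$. We allow the boundary of this halfspace to bend, and increase the permitted bending when no candidate remains.

Fix continuous nondecreasing functions $\omega_1\le\omega_2\le\cdots$ on $[0,1]$ with $\omega_m(0)=0$. The *standard choice* is $\omega_m(t)=mt^{1/m}$. Given $x^0\in X$, put $X_m=X\cap B(x^0,m)$ and fix a continuous surjection $\pi_m:[0,1]\to X_m$. Such a map is obtained by projecting onto $X_m$ a Peano curve that fills a cube containing $X_m$.

**Algorithm 3.1** Choose numbers $r_k\in(0,1/(k+1)]$ with $\omega_k(r_k)\le1/k$. Set $Y_0=\emptyset$ and $k=1$.

Step 1: Choose a finite set $Y_k$ with $Y_{k-1}\subseteq Y_k\subseteq X_{k+1}$ such that every point of $X_{k+1}$ is within $r_k/k$ of $Y_k$. At each new point $y$, let $S(y)=\{\xi(y)\}$ under element access and $S(y)=F(y)$ under full access. Let $H_m(y)$ be the closed set of all $x$ for which $\|x-y\|\ge1$ or

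$$\min_{\xi\in S(y)}\langle\xi,x-y\rangle\le\omega_m(\|x-y\|)\,\|x-y\|. \tag{3.1}$$

Put

$$C_{k,m}=X_m\cap\bigcap_{y\in Y_k}H_m(y).$$

Step 2: If $C_{k,k}=\emptyset$, take any $x^k\in R^n$ with $\|x^k-x^0\|=k$. Otherwise, set

$$m_k=\min\{m: C_{k,m}\ne\emptyset\},\qquad t_k=\min\pi_{m_k}^{-1}(C_{k,m_k}),\qquad x^k=\pi_{m_k}(t_k).$$

Increase $k$ by one and return to Step 1.

The sets $C_{k,m}$ decrease with $k$ and increase with $m$. The first lemma needs no monotonicity.

**Lemma 3.1** *Under Assumption 2.1, every cluster point of the sequence generated by Algorithm 3.1 belongs to $X^*$.*

*Proof* Let $x^k\to\bar x$ along a subsequence. For large $k$ in this subsequence we have $x^k\in C_{k,k}$, so $\bar x\in X$.

Suppose that $\bar x\notin X^*$, and take $z$ from Lemma 2.1(i). Moving $z$ towards $\bar x$, we may assume that $\|z-\bar x\|<1/2$. By upper semicontinuity and compactness, there are $c,K>0$ such that

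$$\langle\xi,x-z\rangle\ge c,\qquad\|\xi\|\le K$$

whenever $x,y\in X$ are near $\bar x$ and $\xi\in F(y)$.

For large $k$ in the subsequence, the point $x^k+r_k(z-x^k)$ lies in $X_{k+1}$. Choose $y\in Y_k$ within $r_k/k$ of it. Then $\|x^k-y\|\le r_k<1$, and (3.1) gives

$$r_k\left(c-\frac Kk\right)\le\min_{\xi\in S(y)}\langle\xi,x^k-y\rangle\le\omega_k(r_k)r_k\le\frac{r_k}k.$$

This is impossible for large $k$. □

**Theorem 3.1** *Let Assumption 2.1 hold, and let $\{x^k\}$ be generated by Algorithm 3.1.*

(i) *If $X^*=\emptyset$, then $\|x^k-x^0\|\to\infty$.*

(ii) *If there are $x^*\in X$ and $m$ such that $x^*\in H_m(y)$ for all trial points $y$, then $\{x^k\}$ converges to a solution.*

(iii) *With the standard choice of $\omega_m$, properties (V) and (C) hold in each of the following cases:*

- (a) *$F$ is pseudomonotone;*
- (b) *each point of $X$ has a neighborhood on which, for some $L,\alpha>0$,*
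$$\langle u-v,x-y\rangle\ge-L\|x-y\|^{1+\alpha},\quad\forall u\in F(x),\ v\in F(y);$$
- (c) *$F$ is locally Hölder continuous in the Hausdorff distance, and access is full.*

*Proof* Assertion (i) follows from Lemma 3.1.

For (ii), enlarge $m$ so that $x^*\in X_m$. For $k\ge m$ we have $x^*\in C_{k,m}$, so $m_k$ is defined, nondecreasing and at most $m$. Hence $m_k$ is eventually a constant $\mu$. From then on the compact sets $\pi_\mu^{-1}(C_{k,\mu})$ decrease, so $t_k$ is nondecreasing. Thus $x^k=\pi_\mu(t_k)$ converges, and its limit is a solution by Lemma 3.1.

For (iii), let $x^*$ and $\xi^*$ solve (1.1). It suffices to check the hypothesis of (ii). In case (a), we have $\langle\xi,x^*-y\rangle\le0$ for every $\xi\in F(y)$, as required. In the other cases we use

$$\langle\xi,x^*-y\rangle\le\langle\xi-\xi^*,x^*-y\rangle.$$

Take any $\xi\in S(y)$ in case (b), and the element of $F(y)$ nearest to $\xi^*$ in case (c). It follows that, for some $L,\alpha,\delta>0$,

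$$\min_{\xi\in S(y)}\langle\xi,x^*-y\rangle\le L\|x^*-y\|^{1+\alpha}\quad\text{if }\|x^*-y\|\le\delta.$$

By Assumption 2.1, $F$ is bounded on $X\cap B(x^*,1)$, say by $K$. Then $x^*\in H_m(y)$ for every trial point $y$, provided that $m\ge\max\{L,1/\alpha,K/\delta\}$. □

Case (b) includes every single-valued locally Hölder mapping, and its sum with any monotone mapping satisfying Assumption 2.1. The algorithm needs to know neither the constants nor the case that applies.

We now turn to the negative results. A method might find a solution by evaluating exactly at it, so we first construct functions whose zeros can be hidden. They are smooth analogues of the families in Wetzel's problem [18].

Let $\Sigma=\{0,1\}^{\mathbb N}$ carry the product topology. We say that $\sigma\in\Sigma$ *ends in* $i$ if $\sigma_j=i$ for all large $j$. For each $i\in\{0,1\}$, these sequences form a countable dense set. Fix an even $C^\infty$ function $\phi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$.

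**Lemma 3.2** *There are functions $h_w\in C^\infty(R)$, $w\in\Sigma$, with the following properties.*

(i) *$|h_w'-1|\le1/4$, $\;0\le v-h_w(v)\le1/2$ for all $v$, and $h_w^2$ is convex.*

(ii) *$h_w$ has a unique zero $c_w\in[0,1/2]$, and different $w$ give different zeros.*

(iii) *If $v\ne c_w$, then $h_{w'}=h_w$ near $v$ for all $w'$ near $w$.*

*Proof* Let $\rho_j=\varepsilon2^{-j^2}$ with $0<\varepsilon\le1/2$, and put

$$c_{w,j}=\sum_{i<j}w_i\rho_i,\qquad c_w=\sum_{i\ge1}w_i\rho_i,\qquad h_w(v)=v-\sum_{j\ge1}w_j\rho_j\,\phi\big(2^j(v-c_{w,j})\big).$$

The last series converges uniformly with all its derivatives, and its sum lies in $[0,1/2]$. Fix $\varepsilon$ so small that $|h_w'-1|\le1/4$ and $|h_w''|\le1/4$ for all $w$.

Since $0\le c_w-c_{w,j}\le2^{-j}$, every cutoff equals $1$ at $c_w$. Hence $h_w(c_w)=0$, and this zero is unique because $h_w'>0$. The inequality $\rho_j>\sum_{i>j}\rho_i$ shows that the zeros are distinct.

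The $j$th term vanishes when $|v-c_w|\ge3\cdot2^{-j}$. Thus $|h_w|<2$ wherever $h_w''\neq0$, which gives $(h_w')^2+h_wh_w''\ge9/16-1/2>0$. So $h_w^2$ is convex.

Finally, suppose that $w'$ and $w$ share their first $J$ digits. Then their first $J$ terms agree and $|c_{w'}-c_w|\le2^{-J}$. Consequently $h_{w'}(v)=h_w(v)$ for $|v-c_w|>4\cdot2^{-J}$, which proves (iii). □

The next lemma transfers the behavior of a method from simple problems to their limits.

**Lemma 3.3** *Let a randomized method, a continuous function $\ell:X\to R$ and problems $P_{w,\sigma}$ $(w,\sigma\in\Sigma)$ be given. Assume that*

**(L)** *if $\ell(y)\ne c_w$, then the answer at $y$ is the same for all $P_{w',\sigma'}$ with $(w',\sigma')$ near $(w,\sigma)$.*

*Then there is $w$ for which the runs on the problems $P_{w,\sigma}$ satisfy the following.*

(i) *For every $\sigma$, almost surely $\ell(y^k)\ne c_w$ for all $k$.*

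(ii) *If the iterates are almost surely unbounded whenever $\sigma$ ends in $0$, then they are almost surely unbounded for some $\sigma$ with infinitely many ones.*

(iii) *If, for $i=0,1$, the iterates converge almost surely to a point $z_i$ whenever $\sigma$ ends in $i$, then for some $\sigma$ both $z_0$ and $z_1$ are almost surely cluster points.*

*Proof* Fix a seed, and suppose that the run on $P_{w,\sigma}$ has $\ell(y^j)\ne c_w$ for all $j<k$. By (L) and induction, the points $y^k$ and $x^k$ are then the same for all parameters near $(w,\sigma)$. We use this observation twice.

Consider the random variables $\ell(y^k)$ in the runs on those $P_{w',\sigma'}$ for which both parameters end in $0$. There are countably many such variables, and each has at most countably many atoms. By Lemma 3.2(ii), we can choose $w$ so that $c_w$ is not an atom of any of them.

If a run on $P_{w,\sigma}$ first meets $\{\ell=c_w\}$ at step $k$, then, by the observation, one of these countably many variables equals $c_w$ for the same seed. This event has probability zero, which proves (i).

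For open sets $U_1,U_2,\dots\subseteq R^n$, let $p_m(\sigma)$ be the probability that the run on $P_{w,\sigma}$ has $x^k\in U_m$ for some $k\ge m$. By (i), the observation and Fatou's lemma, $p_m$ is lower semicontinuous. Therefore

$$\{\sigma:p_m(\sigma)=1\text{ for all }m\}=\bigcap_{m,l\ge1}\{\sigma:p_m(\sigma)>1-1/l\} \tag{3.2}$$

is a $G_\delta$ set.

For (ii), take $U_m=\{x:\|x\|>m\}$. The set (3.2) is then dense. Since $\Sigma$ has no isolated points, Baire's theorem shows that it is uncountable. It therefore contains a sequence that does not end in $0$.

For (iii), take $U_m=\{x:\|x-z_i\|<1/m\}$. The choices $i=0,1$ give two dense $G_\delta$ sets, which intersect by Baire's theorem. □

Unless stated otherwise, we apply this lemma with $\ell(x)=x_n$. We will also use the functions

$$a_\sigma(u)=\prod_{j\ge1}\left(1-\tfrac12\sigma_j\phi(2^ju)\right).$$

On $|u|\ge\delta>0$, the function $a_\sigma$ is positive and smooth, and it depends on only finitely many digits of $\sigma$. It is nondecreasing on $[0,\infty)$, and

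$$0\le a_\sigma(u)\le2^{-(\sigma_1+\dots+\sigma_J)}\quad\text{for }|u|\le2^{-J}. \tag{3.3}$$

If $\sigma$ ends in $0$, then $a_\sigma$ is smooth and bounded away from zero. Otherwise, (3.3) shows that it is continuous and vanishes exactly at $0$.

**Theorem 3.2**

(i) *Let $X$ be unbounded. Suppose that a randomized method has almost surely unbounded iterates on every unsolvable VI with a $C^\infty$ pseudomonotone mapping. Then it has almost surely unbounded iterates on some solvable VI with a continuous quasimonotone mapping. In particular, no randomized method has (V) for all continuous quasimonotone mappings.*

(ii) *If $X=R^n_+$ and $n\ge2$, no randomized method has (V) for all continuous $P_0$ mappings.*

*Proof* For (i), apply a rigid motion so that $0\in X$ and $e_n$ is a recession direction of $X$. Define

$$F_{w,\sigma}(x)=-a_\sigma(h_w(x_n))\,e_n.$$

These mappings are continuous and quasimonotone. They satisfy (L) by Lemma 3.2(iii) and the properties of $a_\sigma$.

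If $\sigma$ ends in $0$, the mapping is smooth and pseudomonotone. It has no solution, because testing a candidate $x$ at $x+e_n$ violates (1.1). If $\sigma$ has infinitely many ones, the mapping vanishes at $c_we_n\in X$, so the problem is solvable. Lemma 3.3(ii) gives the conclusion.

For (ii), use

$$F_{w,\sigma}(x)=\big(-a_\sigma(h_w(x_n)),x_2,\dots,x_{n-1},h_w(x_n)\big).$$

These mappings satisfy (L) and are $P_0$ by Remark 2.1. If $\sigma$ ends in $0$, the first component is everywhere negative, so there is no solution. Otherwise $c_we_n$ is a solution. Lemma 3.3(ii) again excludes (V). □

The following result shows that convergence can be unattainable even on a compact set, where a solution always exists.

**Theorem 3.3** *A randomized method with property (C) for all continuous single-valued mappings on $X$ exists if and only if $X$ is a point or a bounded segment. If $X$ is a box of dimension at least two, there is no such method even for the continuous $P_0$ mappings whose solution set is a point or a segment.*

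*Proof* The case of a point is trivial. For a segment $[a,b]$, put $g(t)=\langle F(a+t(b-a)),b-a\rangle$. If $g(0)\ge0$ or $g(1)\le0$, the corresponding endpoint is a solution. Otherwise, bisection converges to a zero of $g$, which gives a solution.

Next let $\dim X\ge2$. After a similarity transformation, whose linear part we also apply to $F$, we may assume that

$$Q=\{se_1+te_n:0\le s,t\le1\}\subseteq X. \tag{3.4}$$

For a box, a translation, a dilation and a permutation of the coordinates suffice, and these preserve the $P_0$ property.

Let $p$ be the projection of $R$ onto $[0,1]$. Given $\sigma$, let $N_j$ be the number of indices $i<j$ with $\sigma_i\ne\sigma_{i+1}$, and put

$$\tau_j(s)=(1-2^{-N_j})\,p(s)+2^{-N_j}\sigma_j.$$

These functions are nonexpansive, take values in $[0,1]$, and converge uniformly to a function $\tau_\infty$. Indeed, if $\sigma$ ends in $i$, they eventually equal one contraction with fixed point $i$. Otherwise $N_j\to\infty$ and $\tau_\infty=p$.

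Set $\theta_1(u)=1-\phi(2u)$ and $\theta_j(u)=\phi(2^{j-1}u)-\phi(2^ju)$ for $j\ge2$. This is a locally finite partition of unity on $R\setminus\{0\}$, and $\theta_j(u)=0$ for $|u|\le2^{-j}$. Hence

$$\tau(s,u)=\sum_{j\ge1}\theta_j(u)\tau_j(s)\quad(u\ne0),\qquad\tau(s,0)=\tau_\infty(s)$$

defines a continuous function. It is nonexpansive in $s$ and takes values in $[0,1]$. Define

$$F_{w,\sigma}(x)=\big(x_1-\tau(x_1,h_w(x_n)),x_2,\dots,x_{n-1},h_w(x_n)\big).$$

These mappings are $P_0$ by Remark 2.1. They satisfy (L), because $\tau_j$ depends only on $\sigma_1,\dots,\sigma_j$.

Since $x-F_{w,\sigma}(x)\in Q$, Lemma 2.1(ii) shows that the solutions are the zeros of $F_{w,\sigma}$. Put

$$z_i=ie_1+c_we_n,\quad i=0,1. \tag{3.5}$$

The solution set is $\{z_i\}$ if $\sigma$ ends in $i$, and it is $[z_0,z_1]$ if $\sigma$ is not eventually constant. A method with (C) would thus satisfy the hypothesis of Lemma 3.3(iii). For some $\sigma$ its iterates would almost surely have two cluster points, contradicting (C).

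It remains to consider a ray or a line. We may assume that $\{te_n:t\ge0\}\subseteq X\subseteq Re_n$. Put $\ell(x)=|x_n-2|-1$ and

$$F_{w,\sigma}(x)=\begin{cases}-a_\sigma(h_w(\ell(x)))\,e_n,&x_n\le2,\\-a_{1-\sigma}(h_w(\ell(x)))\,e_n,&x_n\ge2.\end{cases}$$

Since $h_w(-1)\le-1$, both expressions equal $-e_n$ at $x_n=2$. The mappings are therefore continuous, and they satisfy (L). Their solutions are their zeros. The unique solution is $(1-c_w)e_n$ if $\sigma$ ends in $1$, and $(3+c_w)e_n$ if $\sigma$ ends in $0$. Lemma 3.3(iii) again excludes (C). □

When $X=Q$, the maps $x\mapsto x-F_{w,\sigma}(x)$ in this proof are continuous self-mappings of the square. This gives the fixed point statement in the Introduction.

For multi-valued mappings there is a further obstruction, which smoothness does not remove.

**Theorem 3.4** *Let $\dim X\ge2$. Consider the mappings*

$$F(x)=\operatorname{conv}\{G_0(x),G_1(x)\},$$

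*where $G_0,G_1:R^n\to R^n$ are $C^\infty$ and have symmetric Jacobians with eigenvalues in $[1/2,2]$. With full access, Algorithm 3.1 with the standard choice has (C) on this class. With element access, no randomized method has (C), even if each answer also reports whether the trial point is a solution.*

*Proof* These mappings are Lipschitz in the Hausdorff distance, so the first assertion follows from Theorem 3.1.

For the second, assume (3.4) and suppose that a method has (C). Let $P_{w,\sigma}$ have the endpoint mappings

$$G_i(x)=(x_1-i,x_2,\dots,x_{n-1},h_w(x_n)),\quad i=0,1.$$

By Lemma 2.1(ii), its solution set is $[z_0,z_1]$, with $z_i$ as in (3.5).

The parameter $\sigma$ determines the selection. If $h_w(y_n)\ne0$, take the least $j\ge1$ with $|h_w(y_n)|>2^{-j}$ and put $\xi(y)=G_{\sigma_j}(y)$. If $h_w(y_n)=0$, use the index $\limsup_j\sigma_j$. The solution test is negative whenever $y_n\ne c_w$, so (L) holds. Fix $w$ as in Lemma 3.3.

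Suppose that $\sigma_j=i$ for all $j\ge J$. We claim that the run on $P_{w,\sigma}$ converges almost surely to $z_i$. Put $\beta(v)=\phi(2^Jh_w(v))$, and for small $\lambda>0$ define

$$F^\lambda(x)=\operatorname{conv}\{G_i(x),\,G_{1-i}(x)-\lambda\beta(x_n)e_n\}.$$

This mapping belongs to the class and satisfies $x-F^\lambda(x)\subseteq Q$. Moreover, $\xi$ is a selection of $F^\lambda$, because $\xi(y)=G_i(y)$ wherever $\beta(y_n)\ne0$.

By Lemma 2.1(ii), the solution set $X^*_\lambda$ of $F^\lambda$ consists of the points of $Q$ with

$$h_w(x_n)=\lambda\,|x_1-i|\,\beta(x_n).$$

At such a point $\beta(x_n)\ne0$, since $\beta(c_w)=1$. Hence either $x=z_i$ or $x$ determines $\lambda$. The sets $X^*_\lambda\setminus\{z_i\}$ are therefore pairwise disjoint.

Each random trial point of the run on $P_{w,\sigma}$ meets at most countably many of these sets with positive probability. By Lemma 3.3(i), the trial points almost surely avoid $[z_0,z_1]$ as well. Thus, for all but countably many $\lambda$, this run almost surely coincides with the run on $F^\lambda$ with selection $\xi$. Taking two such values $\lambda\ne\lambda'$ and using (C), we find that it converges almost surely to a point of $X^*_\lambda\cap X^*_{\lambda'}=\{z_i\}$.

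This proves the claim. Lemma 3.3(iii) now contradicts (C). □

We next return to the monotone case, where (V) is attainable. One might hope to replace the boundedness test by a verdict, "solvable" or "unsolvable", that is announced at every step and may be revised finitely often.

**Theorem 3.5** *Let $X=R^n_+$ with $n\ge2$. No randomized method announces verdicts that, for every continuous single-valued monotone mapping, are almost surely correct from some step on. In particular, no method almost surely stops on exactly the solvable problems of this class, or on exactly the unsolvable ones.*

*Proof* For each $\sigma$, take a solution on $[0,\infty)$ of

$$q_\sigma'=-a_\sigma(\max\{q_\sigma,0\}),\qquad q_\sigma(0)=1.$$

One exists because the right-hand side is bounded and continuous, and it is uniquely determined while it is positive. The function $q_\sigma$ is nonincreasing. It is convex, because $a_\sigma$ is nondecreasing on $[0,\infty)$.

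If $\sigma$ ends in $0$, then $q_\sigma$ reaches zero. If $\sigma$ ends in $1$, then (3.3) gives $0<a_\sigma(u)\le Cu$ on $(0,1]$ for some $C$. In that case $q_\sigma$ stays positive and tends to zero.

The function $M(s,t)=s+\frac12\max\{t-s,0\}^2$ is convex and $C^1$. It is nondecreasing in both variables on $\{s\ge0,\ t\le1\}$. By Lemma 3.2(i),

$$f_{w,\sigma}(x)=M\big(h_w(x_n)^2,q_\sigma(x_1)\big)$$

is therefore nonnegative, convex and $C^1$ on $X$. Its gradient is continuous and monotone, and the solutions of the corresponding VI are its minimizers.

If $\sigma$ ends in $0$, then $f_{w,\sigma}$ attains the value zero, so the problem is solvable. If $\sigma$ ends in $1$, then $f_{w,\sigma}$ is positive with infimum zero, so the problem is unsolvable.

To check (L), let $y_n\ne c_w$. Then $h_w^2>\delta$ near $y_n$ for some $\delta\in(0,1)$. Near $y$, the function $f_{w,\sigma}$ depends on $\sigma$ only through $\max\{q_\sigma,\delta\}$. This is determined by $a_\sigma$ on $[\delta,1]$, and hence by finitely many digits. Together with Lemma 3.2(iii), this gives (L).

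Now encode the two verdicts as two distinct iterates. If the verdicts were always eventually correct, Lemma 3.3(iii) would give a problem on which both almost surely occur infinitely often, a contradiction. A stopping rule of either kind would give such verdicts, with one revision at the stopping time. □

Finally, we determine the regularity that can replace pseudomonotonicity.

**Theorem 3.6** *Let $X=R^n$, let $E$ be admissible, and let $\mathcal F$ be the class of single-valued mappings with components in $E$. The following statements are equivalent.*

(i) *The unit ball of $E$ is equicontinuous.*

(ii) *Some deterministic method has both (V) and (C) on $\mathcal F$.*

(iii) *Some deterministic method has (V) on the quasimonotone members of $\mathcal F$.*

(iv) *Some deterministic method has (C) on the quasimonotone members of $\mathcal F$.*

*Proof* Assume (i), and put

$$\omega(t)=\sup\{|f(x)-f(y)|:\|f\|_E\le1,\ \|x-y\|\le t\}.$$

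By translation invariance, $\omega(t)\to0$ as $t\to0$. Since $\omega$ is nondecreasing and subadditive, it is continuous. Run Algorithm 3.1 with $\omega_m=m\omega$. If $F(x^*)=0$, then for large $m$ we have $\|F(y)\|\le m\omega(\|y-x^*\|)$ for all $y$. Parts (i) and (ii) of Theorem 3.1 therefore give statement (ii), which implies (iii) and (iv).

Now suppose that (i) fails. By translation invariance, there are $c>0$, points $v_j\to0$ and functions $f_j$ with $\|f_j\|_E\le1$ and $f_j(v_j)-f_j(0)\ge c$. Note that $c\le2$.

We first claim that, for every finite set $Y$ and every nonempty open set $U$, there is $g\in E$ with

$$\|g\|_E\le6/c,\qquad g|_Y=0,\qquad g(z)=1\text{ for some }z\in U. \tag{3.6}$$

Translate so that $0\in U$, add $0$ to $Y$, and pass to a subsequence along which $f_j$ converges on $Y$. The restriction map $E\to R^Y$ has a bounded right inverse on its finite-dimensional range. Thus, for a fixed large $j$ and every $l\ge j$, some $p_l\in E$ with $\|p_l\|_E\le c/8$ agrees with $f_l-f_j$ on $Y$.

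The function $d=f_l-f_j-p_l$ vanishes on $Y$ and has norm at most $3$. For large $l$ we have $v_l\in U$ and

$$d(v_l)=d(v_l)-d(0)\ge c-|f_j(v_l)-f_j(0)|-c/4\ge c/2.$$

So $g=d/d(v_l)$ satisfies (3.6).

Next, let $\chi(x)=\phi(\|x\|)$. By the closed graph theorem, multiplication by $\chi$ is bounded on $E$, with norm $K$, say. Put $A=12K/c$, and choose $\varepsilon>0$ with $(4A+2)\varepsilon<1$. Take points $b_0,b_1$ at distance $10$, put $B_i=B(b_i,2)$, and start from

$$f(x)=1-(1-\varepsilon)\big[\chi(2(x-b_0))+\chi(2(x-b_1))\big].$$

Write $\mu_i=\min_{B_i}f$ for the current function $f$. Initially $\mu_0=\mu_1=\varepsilon$.

We describe an operation, called *lowering* $B_i$, which halves $\mu_i$. It changes $f$ only on $B_i$, preserves its values on a given finite set $Y$, and changes it by at most $A\mu_i$ in norm. By induction, all earlier operations together have changed $f$ by at most $4A\varepsilon$. Therefore the nonempty open set

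$$U=\{x\in\operatorname{int}B_i:f(x)<2\mu_i\}$$

is contained in $B(b_i,1)$. Take $g$ from (3.6). The minimum of $f-t\chi(\cdot-b_i)g$ on $B_i$ is continuous in $t$, equals $\mu_i$ at $t=0$, and is negative at $t=2\mu_i$. Choose $t\in(0,2\mu_i)$ for which it equals $\mu_i/2$. This gives the required operation.

Any sequence of lowerings converges in $E$ to a function $f_\infty\ge0$. This function equals $1$ outside $B_0\cup B_1$. It has a zero in $B_i$ exactly when $B_i$ is lowered infinitely often.

Run a given deterministic method, answering at $y$ with $f(y)e_1$ for the current $f$. In every lowering, let $Y$ contain all trial points used so far. The resulting run is exactly the run on the quasimonotone mapping $f_\infty e_1\in\mathcal F$, whose solutions are the zeros of $f_\infty$.

To exclude (iii), lower $B_0$ whenever $\|x^k\|$ exceeds the number of lowerings made so far. If this happens infinitely often, the problem is solvable and the iterates are unbounded. Otherwise, the problem is unsolvable and the iterates are bounded.

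To exclude (iv), lower at each step a ball $B_i$ whose distance from $x^k$ is at least $3$. One of the balls is lowered infinitely often, so the problem is solvable. If the iterates converge to a point of $B_i$, then $B_i$ is lowered only finitely often and contains no solution. Thus the iterates do not converge to a solution. □

**Remark 3.1** For $1\le p\le\infty$, the bounded continuous functions with weak gradient in $L^p(R^n)$ form an admissible space under the norm $\sup|f|+\|\nabla f\|_p$. Its unit ball is equicontinuous for $p>n$, by Morrey's inequality. The functions $\chi(jx)$, $j\ge1$, show that it is not equicontinuous for $p\le n$. Hence, for deterministic methods on this class, each of (V) and (C) is attainable exactly when $p>n$.

## 4 Discussion

Algorithm 3.1 shows what is possible in principle, and we make no claim of efficiency for it. It samples densely, and it gives up the expansion property of [3, 4], namely that $\|x^k-x^0\|$ is nondecreasing.

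Both losses are unavoidable for a deterministic method with (V) and (C) on the smooth quasimonotone mappings over an unbounded set. To see this, run the method on $F=-e$, where $e\neq0$ is a recession direction. Its iterates are unbounded. If the trial points missed a relatively open subset of $X$, a smooth nonnegative factor could create a solution there without changing the run, contradicting (V). Also, once $\|x^k-x^0\|>1$, such a factor can create solutions only near $x^0$ while preserving the finitely many earlier answers. Property (C) then forces the distance from $x^0$ to decrease.

Theorem 3.6 is proved only for deterministic methods on $R^n$. We do not know whether its criterion remains necessary for randomized methods. It also remains open which admissible spaces allow (C) on a compact feasible set of dimension at least two.
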